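# Propagation of chaos without convexity for the Langevin training of deep residual networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-uniform comparisons between a neural network and its infinite-width limit have relied on convexity, weak interaction, or an assumed stability property of the limit. We prove such a comparison for deep residual networks with smooth bounded units, for any smooth loss and any positive noise level and weight decay. For almost all training inputs and a generic initialization, the mean squared error is $\mathcal O(1/N)$ up to time $e^{cN}$. Here $N$ is depth times width, and the width may equal one. The bound extends to all times if and only if the limiting dynamics finds the global minimizer, which can fail even with one training point. From an arbitrary admissible initialization, the network is within mean squared distance $\mathcal O(1/N)$ of a finite set of stable infinite-width solutions at every time after $\mathcal O(\log^2N)$.

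## 1 INTRODUCTION

**Two-layer networks.** Infinite-width theory describes a real network only while the two stay close, and Grönwall's inequality guarantees this only for a time of order $\log N$. Suzuki, Nitanda and Wu (2023) removed this restriction for two-layer networks trained with Langevin noise and a super-quadratic regularizer. Their error is $\mathcal O(1/N)$ at all times, however strongly the neurons interact. Their argument, like later ones, uses the convexity of the loss in the distribution of neurons.

**Deep residual networks.** Composing layers destroys this convexity. The limiting dynamics can have saddles and several local minimizers, and the finite network eventually tunnels between them. Time-uniform bounds are known when the regularization dominates the loss (Jabir et al., 2019). For weaker regularization, it is not clear that the limit is stable at all. We show that it almost always is, and we determine when the finite network follows it forever.

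### 1.1 OUR CONTRIBUTIONS

Let $f_{\boldsymbol X_t}$ be a residual network of depth $L$ and width $M$ at training time $t$. Let $N=LM$, and let $f_{\mu_t}$ be the infinite-width network of the same depth.

**Theorem** (informal). *For almost all training inputs, a generic initial distribution, all large $L$ and all $M\ge1$,*
$$\mathbb E\sup_z|f_{\boldsymbol X_t}(z)-f_{\mu_t}(z)|^2=\mathcal O(1/N)\qquad\text{for }t\le e^{cN}.$$
*If the limiting dynamics reaches the global minimizer, this holds for all $t$. Otherwise the error is of order one for all $t\ge e^{CN}$.*

- To our knowledge, this is the first long-time propagation of chaos theorem for deep networks at arbitrary noise and regularization. Convergence and stability of the limit are proved, and the initialization need not be near a minimizer.
- Symmetric initializations may be non-generic. Theorem 2 covers them: finite-size noise takes the network past all saddles in time $\mathcal O(\log^2N)$.
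- Suzuki et al. (2023, Theorem 4) control perturbations with the Hessian form of the objective, which convexity makes positive. We use the fact that this form still decreases near a nondegenerate equilibrium when it is indefinite. The residual structure makes all equilibria nondegenerate for almost all inputs.

Appendix A discusses related work and the origin of our tools.

## 2 PRELIMINARIES

A unit $h(z,x)\in\mathbb R^D$ has input $z\in\mathbb R^D$ and parameter $x\in\mathbb R^d$. The network is
$$z_l=z_{l-1}+\frac1N\sum_{i\in\text{layer }l}h(z_{l-1},x_i),\qquad f_{\boldsymbol X}(z_0)=z_L .$$
We stack the $n$ training inputs into $Z_0\in\mathbb R^{nD}$ and let $h$ act on each of them. The training loss is a function $G$ of the stacked outputs, and the labels are part of $G$. For $Y=(Z,P)\in\mathbb R^{2nD}$, put $H(Y,x)=P\cdot h(Z,x)$.

**Profiles and fields.** A *profile* is a measurable family $\mu=(\mu^s)_{s\in[0,1]}$ of probability measures on $\mathbb R^d$. With $I_l=[\frac{l-1}L,\frac lL)$, its forward and backward passes are
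$$Z_l=Z_{l-1}+\int_{I_l}\mu^s(h(Z_{l-1},\cdot))\,ds,\qquad P_{l-1}=P_l+\int_{I_l}\mu^s(\partial_ZH(Z_{l-1},P_l,\cdot))\,ds,\tag{1}$$
with $P_L=\nabla G(Z_L)$. Its *field* is $\mathcal Y_L(\mu)(s)=(Z_{l-1},P_l)$ for $s\in I_l$. The forward pass from a test input $z$ defines $f_\mu(z)$. At $L=\infty$ the field $Y=\mathcal Y_\infty(\mu)$ solves
$$Z'=\mu^s(\partial_PH(Y,\cdot)),\quad P'=-\mu^s(\partial_ZH(Y,\cdot)),\quad Z(0)=Z_0,\quad P(1)=\nabla G(Z(1)).\tag{2}$$

Fix $\lambda,\lambda_1>0$ and let $\nu=\mathcal N(0,(\lambda/\lambda_1)I)$. The limiting objective is
$$\mathcal L(\mu)=G(Z(1))+\lambda\int_0^1\mathrm{KL}(\mu^s,\nu)\,ds .$$
The first variation of $G(Z(1))$ is $H(Y(s),x)$.

**Norms.** We identify a profile with its density $\rho(s,x)=d\mu^s/d\nu$ when this exists. Let $\mathcal H=L^2(ds\otimes\nu)$, with norm $\|\cdot\|$. Let $\mathcal H_0$ consist of the functions with zero $\nu$-mean for almost every $s$. Let $\mathcal P_R$ be the closed convex set of densities with $\|\rho^s\|_{L^4(\nu)}\le R$ for almost every $s$.

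Put $m=d+2$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $|\phi|_j=\max_{1\le i\le j}\|\nabla^i\phi\|_\infty$. For a difference $\zeta$ of profiles, define
$$[\zeta,\phi]=\sup_{u\le1}\Big|\int_0^u\zeta^s(\phi)\,ds\Big|,\qquad\|\zeta\|_*=\sup_{|\phi|_m\le1}[\zeta,\phi].$$
Then $\|\zeta\|_*\le C\|\zeta\|$. For test functions that depend on depth, summation by parts gives
$$\sup_u\Big|\int_0^u\zeta^s(\phi^s)\,ds\Big|\le\|\zeta\|_*\Big(\sup_s|\phi^s|_m+\mathrm{Var}_s\,\phi^s\Big),\tag{3}$$
where the total variation in $s$ is measured in $|\cdot|_m$.

## 3 MEAN-FIELD LANGEVIN DYNAMICS FOR RESIDUAL NETWORKS

**The finite network.** Let $\mu^N_t$ be the profile that equals the empirical measure of layer $l$ on $I_l$, and let $Y^N_t=\mathcal Y_L(\mu_t^N)$. Noisy gradient flow on $NG$ with weight decay reads
$$dX^i_t=-\big(\nabla_xH(Y^N_t(s_i),X^i_t)+\lambda_1X^i_t\big)dt+\sqrt{2\lambda}\,dW^i_t,\tag{4}$$
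where $s_i$ lies in the layer of unit $i$. Given an initial density $\rho_0$, let $\rho_{0,L}$ be its average over each $I_l$. Units are initialized independently from $\rho_{0,L}^{s_i}\nu$.

**The infinite-width dynamics.** Write $\nabla^*$ for the adjoint of $\nabla=\nabla_x$ in $L^2(\nu)$. The limit $\mu_t=\rho_t\nu$ starts from $\rho_{0,L}$ and solves
$$\partial_t\rho=-\nabla^*\big(\lambda\nabla\rho+\rho\,\nabla H(\mathcal Y_L(\rho),\cdot)-\rho v\big)\tag{5}$$
with $v=0$. The extra drift $v_t(s,x)$ will represent errors. Let $\Theta_L^t(\rho,v)$ be the solution map, and let $\Theta_L=\Theta^1_L(\cdot,0)$. A *$\delta$-orbit* of $\Theta_L$ is a sequence in $\mathcal P_R$ with $\|\rho_{k+1}-\Theta_L\rho_k\|\le\delta$.

## 4 MAIN ASSUMPTIONS AND GENERIC NONDEGENERACY

**Assumption 1.**

1. ***Units:*** *$h$ is smooth and bounded. Each of its derivatives is bounded on $K\times\mathbb R^d$ for every compact $K$.*
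2. ***Loss:*** *$G$ is smooth.*
3. ***Initialization:*** *$\rho_0\in\mathcal P_R$ for some $R$.*

This covers tanh units with smoothly clipped weights, the squared and cross-entropy losses, any fixed smooth readout, and the Gaussian initialization $\rho_0=1$.

Fix a compact set $\mathcal Z$ of test inputs that contains the training inputs. All states then stay in a fixed ball, so we may cut off $h$ and $G$ to make all their derivatives bounded. Fields are uniformly bounded. They change by at most $C/L$ between adjacent layers, and are uniformly Lipschitz when $L=\infty$. Let $B>0$ bound $|\nabla H|$ along them. Constants never depend on $t$, $L$ or $M$.

**Equilibria.** Let $\pi_Y\propto e^{-H(Y,\cdot)/\lambda}\nu$ be the proximal Gibbs measure. An *equilibrium* is a profile with $\mu^s=\pi_{Y(s)}$ for $Y=\mathcal Y_\infty(\mu)$. Denote the set of equilibria by $\mathcal E$. Their densities are bounded above and away from zero, and we take $R\ge2$ large enough that $\mathcal E\subset\mathcal P_R$.

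At an equilibrium $\rho^*$ with field $Y^*$, the Hessian of $\mathcal L$ on $\mathcal H_0$ is the symmetric form
$$Q(w)=\langle w,\mathcal Kw\rangle,\qquad\mathcal Kw=\mathrm{Proj}_{\mathcal H_0}\Big(\lambda\frac w{\rho^*}+\partial_YH(Y^*,\cdot)\cdot D\mathcal Y_\infty(\rho^*)w\Big).$$

**Proposition 1.** *Distinct equilibria have distinct training outputs. For Lebesgue-almost every $Z_0$:*

- *$\mathcal E$ is finite;*
- *$\mathcal K$ has a bounded inverse at every equilibrium;*
- *$\mathcal L$ has exactly one global minimizer, and it belongs to $\mathcal E$.*

*Proof.* Put $\bar H(Y)=-\lambda\log\nu(e^{-H(Y,\cdot)/\lambda})$, so that $\nabla\bar H(Y)=\pi_Y(\partial_YH)$. By (2), equilibria correspond to solutions of
$$Z'=\partial_P\bar H,\qquad P'=-\partial_Z\bar H,\qquad P(1)=\nabla G(Z(1))\tag{6}$$
with $Z(0)=Z_0$. Since $Z'$ is bounded and $|P'|\le C|P|$, each value of $Z(1)$ determines a unique solution on $[0,1]$. The map $\Psi:Z(1)\mapsto Z(0)$ is smooth, and it is proper because $\Psi-\mathrm{id}$ is bounded. By Sard's theorem, almost every $Z_0$ is a regular value of $\Psi$. Such a value has finitely many preimages.

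Let $Z_0$ be a regular value. Suppose $\mathcal Kw=0$, and set $\delta Y=D\mathcal Y_\infty(\rho^*)w$. The equation $\mathcal Kw=0$ says that $w^s\nu$ is the derivative of $\pi_Y$ at $Y^*(s)$ in the direction $\delta Y(s)$. Hence $\delta Y$ solves the linearization of (6), with $\delta Z(0)=0$. This means $D\Psi\,\delta Z(1)=0$. Thus $\delta Z(1)=0$, so $\delta Y=0$ and $w=0$.

The operator $D\mathcal Y_\infty$ maps bounded sets to uniformly $\frac12$-Hölder fields, so it is compact. Therefore $\mathcal K$ is coercive plus compact, and injectivity implies invertibility.

Minimizers exist because entropy sublevel sets are weakly compact and $\mathcal Y_\infty$ is weakly continuous (Appendix B.1). Replacing $\mu$ by $(1-\theta)\mu+\theta\pi_Y$ changes $\mathcal L$ by at most $-\theta\lambda\int\mathrm{KL}(\mu^s,\pi_{Y(s)})\,ds+\mathcal O(\theta^2)$. So minimizers are equilibria.

Finally, $U(Z_0)=\min\mathcal L$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, every minimizer has $P(0)=\nabla U(Z_0)$. The pair $(Z_0,P(0))$ determines the solution of (6). $\square$

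We call these inputs *generic* and **assume from now on that the inputs are generic**. An equilibrium is *stable* if $Q$ is positive definite, in which case $Q^{1/2}$ is an equivalent norm on $\mathcal H_0$. Otherwise $Q$ takes negative values and we call the equilibrium a *saddle*.

## 5 CONVERGENCE GUARANTEE FOR FINITE RESIDUAL NETWORKS

Let $\bar\mu_t=\bar\rho_t\nu$ start from $\rho_{0,L}$ and solve (5) with $v=0$ and with the realized field $Y^N_t$ in place of $\mathcal Y_L(\rho)$. We split
$$\mu^N_t-\mu_t=\underbrace{\bar\mu_t-\mu_t}_{\text{(I), stability term}}+\underbrace{\mu^N_t-\bar\mu_t}_{\text{(II), sampling term }\zeta_t}.$$
Term (I) lies in $\mathcal H_0$, where the dynamics is smooth. Term (II) is small in $\|\cdot\|_*$, which averages over depth. This is why the width may stay bounded.

### 5.1 BOUNDING THE STABILITY TERM (I)

**Lemma 1.** *Let $R$ be large, $t\le1$ and $\|v\|_\infty,\|v'\|_\infty\le2B+1$. The following hold uniformly in $L\le\infty$.*

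*(a) For any profiles $\mu,\mu'$, we have $\|\mathcal Y_L(\mu)-\mathcal Y_\infty(\mu)\|_\infty\le C/L$ and*
$$\|\mathcal Y_L(\mu)-\mathcal Y_L(\mu')\|_\infty+\sup_{\mathcal Z}|f_\mu-f_{\mu'}|\le C\|\mu-\mu'\|_* .$$

*(b) Equation (5) preserves $\mathcal P_R$. On this set,*
$$\|\Theta_L^t(\rho,v)-\Theta_L^t(\rho',v')\|\le C\|\rho-\rho'\|+C\Big(\int_0^1\|v_\tau-v_\tau'\|_\infty^4d\tau\Big)^{1/4}.$$

*(c) The derivative of $\Theta^1_L$ in $(\rho,v)\in\mathcal H\times L^\infty$ is bounded and Lipschitz on this domain. As $L\to\infty$, $\Theta^1_L$ and its derivative converge uniformly to $\Theta_\infty^1$ and its derivative.*

The proof is in Appendix B.1. The next inequality takes the place of convexity.

**Lemma 2.** *There are $r_0>0$, $\kappa\in(0,1)$ and $L_0$ with the following property. Let $\rho^*\in\mathcal E$ and $L_0\le L\le\infty$, and let $\rho,\rho'\in\mathcal P_R$ be within distance $r_0$ of $\rho^*$. Then for every $e\in\mathcal H_0$,*
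$$Q(\Theta_L\rho-\Theta_L\rho'+e)\le Q(\rho-\rho')-\kappa\,|Q(\rho-\rho')|+C\|e\|^2 .\tag{7}$$

*Proof.* Since $\lambda\nabla\rho^*=-\rho^*\nabla H(Y^*,\cdot)$, the linearization of (5) at $\rho^*$, for $L=\infty$, is $\partial_tw=-\nabla^*(\rho^*\nabla\mathcal Kw)$. Write its solution as $w_t=S_tw_0$. Then
$$\frac d{dt}Q(w_t)=-2\iint\rho^*|\nabla\mathcal Kw_t|^2\,d\nu\,ds .$$
Proposition 1 and the Gaussian Poincaré inequality give $\|w\|\le C\|\nabla\mathcal Kw\|$. The formula for $\mathcal K$ then gives $\|\nabla w\|\le C\|\nabla\mathcal Kw\|$. Hence $|\frac d{dt}\|w_t\|^2|\le C\|\nabla\mathcal Kw_t\|^2$. These bounds imply $\|w_0\|^2\le C\int_0^1\|\nabla\mathcal Kw_t\|^2dt$, so
$$Q(S_1w)\le Q(w)-c\|w\|^2 .$$
Take $w=\rho-\rho'$. By Lemma 1(c), $\|\Theta_L\rho-\Theta_L\rho'-S_1w\|$ is an arbitrarily small multiple of $\|w\|$ when $r_0$ is small and $L_0$ is large. Expand $Q$, apply Young's inequality, and use $|Q(w)|\le C\|w\|^2$. $\square$

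**Traps.** Near a stable equilibrium, (7) makes $\Theta_L$ a contraction in $Q^{1/2}$. Fix a small closed ball $\mathcal B\subset\mathcal P_R$ around $\rho^*$ in this norm, which we call its *trap*. Since $\Theta_L\rho^*\to\rho^*$, a $\delta$-orbit that enters $\mathcal B$ never leaves it, provided $\delta$ is small and $L$ is large.

The unique fixed point $\rho_L^*\in\mathcal B$ of $\Theta_L$ tends to $\rho^*$ as $L\to\infty$. It is stationary for (5), because its short-time translates are also fixed points in $\mathcal B$.

**Lemma 3.** *For every $r>0$ there are $\delta>0$ and $K$ such that any $\delta$-orbit of $\Theta_\infty$, of any length, has at most $K$ terms at distance $\ge r$ from $\mathcal E$.*

Call $\rho_0$ *regular* if its trajectory at $L=\infty$ converges to a stable equilibrium. Fix $e_1,e_2,\ldots\in\mathcal H_0$ with dense span and $\sum_j\|e_j\|_\infty\le1$.

**Proposition 2.** *Every trajectory in $\mathcal P_R$ at $L=\infty$ converges to an equilibrium. For any $\rho_0\in\mathcal P_R$ and $\eta\in(0,1]$, the density*
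$$\rho^\omega=(1-\eta)\rho_0+\eta\Big(1+\sum_j\omega_je_j\Big),\qquad\omega_j\overset{\text{i.i.d.}}\sim\mathrm{Unif}[-1,1],$$
*is almost surely regular. The regular densities are open and dense in $\mathcal P_R$.*

Both statements are proved in Appendix B.

### 5.2 BOUNDING THE SAMPLING TERM (II)

**Proposition 3.** *Uniformly in $t\ge0$ and $\rho_0\in\mathcal P_R$, we have $\mathbb E\|\zeta_t\|_*^4\le C/N^2$. Moreover, for each $\delta>0$ there is $c>0$ such that $\mathbb E\|\zeta_t\|_*^{cN}\le\delta^{cN}$ for all large $N$.*

The proof is in Appendix C.2. Now $\bar\rho$ solves (5) with
$$v_t=\nabla H(\mathcal Y_L(\bar\rho_t),\cdot)-\nabla H(Y^N_t,\cdot),$$
and $\|v_t\|_\infty\le C\|\zeta_t\|_*$. Lemma 1(b) therefore gives
$$\|\bar\rho_{k+1}-\Theta_L\bar\rho_k\|\le\varepsilon_k:=C\Big(\int_k^{k+1}\|\zeta_t\|_*^4dt\Big)^{1/4}.$$
By Proposition 3 and the inequalities of Minkowski and Markov, for large $N$,
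$$\mathbb E\varepsilon_k^2\le C/N,\qquad\mathbb P(\varepsilon_k>\delta)\le e^{-c(\delta)N}.\tag{8}$$

### 5.3 PUTTING THINGS TOGETHER

Let $\mathrm{Err}_t=\mathbb E\sup_{z\in\mathcal Z}|f_{\boldsymbol X_t}(z)-f_{\mu_t}(z)|^2$.

**Theorem 1** (Propagation of chaos). *Suppose Assumption 1 holds, the inputs are generic, and $\rho_0$ is regular with limit $\rho^*$. There are $L_0,c,C>0$ such that the following hold for all finite $L\ge L_0$ and all $M\ge1$.*

*(a) $\mathrm{Err}_t\le C/N+Cte^{-cN}$ for all $t\ge0$.*

*(b) If $\rho^*$ is the global minimizer of $\mathcal L$, then $\sup_{t\ge0}\mathrm{Err}_t\le C/N$.*

*(c) Otherwise, $\mathrm{Err}_t\ge c$ for all $t\ge e^{CN}$.*

*Proof of (a).* Choose $k_0$ such that $\Theta_\infty^{k_0}\rho_0$ lies in the interior of the trap $\mathcal B$. We have $\rho_{0,L}\to\rho_0$ in $\mathcal H$. So by Lemma 1, for small $\delta$ and large $L$, every $\delta$-orbit of $\Theta_L$ from $\rho_{0,L}$ lies in $\mathcal B$ from step $k_0$ on.

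This applies to $(\rho_k)$. It also applies to $(\bar\rho_k)_{k\le t}$ on the event that $\varepsilon_k\le\delta$ for all $k\le t$. Use Lemma 1(b) up to $k_0$ and on the last fractional step, and use contraction in between. On that event,
$$\|\bar\rho_t-\rho_t\|\le C\sum_{k\le t}e^{-c(t-k)}\varepsilon_k .\tag{9}$$
By (8), the right side has second moment at most $C/N$, and the event fails with probability at most $(t+1)e^{-cN}$. Outputs are bounded, so Lemma 1(a) and Proposition 3 finish the proof. The same bound holds for $\mathbb E\|Y^N_t-\mathcal Y_L(\mu_t)\|_\infty^2$. $\square$

Parts (b) and (c) are proved in Appendix C.3. The next result, proved in Appendix C.4, needs neither a regular initialization nor an upper bound on time.

**Theorem 2** (Arbitrary initialization). *Suppose Assumption 1 holds and the inputs are generic. There are $L_0$ and $C$ such that, for all $\rho_0\in\mathcal P_R$, finite $L\ge L_0$, $M\ge1$ and $t\ge C\log^2N$,*
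$$\mathbb E\min_{\rho^*\ \mathrm{stable}}\ \sup_{z\in\mathcal Z}|f_{\boldsymbol X_t}(z)-f_{\rho^*_L}(z)|^2\le C/N .$$

**Remark 1.** Suppose $\rho_0$ is regular and Lipschitz from $[0,1]$ to $L^2(\nu)$. The depth-$L$ orbit is then a $(C/L)$-orbit of $\Theta_\infty$ with initial error $\mathcal O(1/L)$. By the argument for (9), Theorem 1(a,b) also holds against the infinite-depth limit, with an additional term $C/L^2$.

## 6 AN EXAMPLE WITH COMPETING MINIMIZERS

Case (c) of Theorem 1 occurs for the squared loss with a single training point. Take $D=2$, $x=(a,w)\in\mathbb R^4$, $\lambda_1=\lambda$, $y=(-1,0)$, and
$$h(z,x)=8\tanh(a)\tanh\big(\tanh(w)\cdot z\big),\qquad G(z)=\tfrac12|z-y|^2,$$
where $\tanh$ acts coordinatewise.

**Proposition 4.** *For all small $\lambda$ and almost every input near $(1,0)$, case (c) holds for a nonempty open set of initializations.*

*Proof.* Since $h(0,x)=0$, the path $Z(s)$ never reaches the origin. Its polar angle thus has a continuous lift that starts near $0$. If $\mathcal L<\frac12$, then $Z(1)$ lies in the open left half-plane. So the final angle lies in $(\frac\pi2,\frac{3\pi}2)+2\pi j$ for an integer $j$. This integer is locally constant in $\rho$, and the flow preserves it because $\mathcal L$ decreases.

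Both $j=0$ and $j=-1$ occur. For $z(s)=(\cos\pi s,\pm\sin\pi s)$, choose
$$\tanh w(s)=\tfrac12z(s),\qquad\tanh a(s)=\frac{z'(s)}{8\tanh\frac12}.$$
This is possible because $8\tanh\frac12>\pi$. The resulting Dirac profiles fit $y$ exactly from the input $(1,0)$. Replace the Dirac masses by narrow Gaussians. Then $G<\frac18$ for all nearby inputs, and the entropy term is below $\frac18$ for small $\lambda$, since $\nu$ does not depend on $\lambda$.

By Proposition 2, each of the two classes contains a stable equilibrium. At most one is the global minimizer, and the other has an open basin. $\square$

## 7 CONCLUSION

For deep residual networks with generic data and initialization, propagation of chaos at rate $1/N$ lasts exponentially long without convexity or weak interaction. The only obstruction to a bound for all times is a better minimizer elsewhere.

**Limitations and future directions.** The constants and the depth threshold $L_0$ depend on the problem and are not explicit. Units must be bounded, and training is in continuous time. We bound the mean squared error and do not prove a separate $\mathcal O(1/N)$ bound on the bias. We expect the exact exponent of the time horizon to be a free-energy barrier divided by $\lambda$, but we have not proved this.

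# Appendix

## A ADDITIONAL RELATED WORKS

**Long-time propagation of chaos.** For convex energies, Chen, Ren and Wang (2022) cover weight decay, and Chewi, Nitanda and Zhang (2024) prove a log-Sobolev inequality uniform in $N$. Bernou and Duerinckx (2024) and Arnese and Lacker (2026) obtain sharp time-uniform estimates under smallness or convexity conditions. Delarue and Tse (2021) and Monmarché (2025) treat metastable systems near an equilibrium that is assumed stable. Tunnelling in mean-field diffusions goes back to Dawson and Gärtner (1989). Glasgow and Bruna (2026) treat noiseless shallow networks, assuming a decay rate for the limiting loss.

**Residual networks.** Hu, Kazeykina and Ren (2019) and Jabir, Šiška and Szpruch (2019) studied the dynamics (5) at infinite depth and its dissipation identity. Chizat (2025) showed that depth times width acts as the sample size, with error $\mathcal O(1/L+1/\sqrt{LM})$ over a fixed training horizon. Daudin and Delarue (2025) proved that the global minimizer is generically unique and stable, and derived a local Polyak–Łojasiewicz inequality. Theirs is the closest result to Proposition 1, which also covers the non-minimizing equilibria.

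**Borrowed techniques.** The shooting and value-function arguments are classical in optimal control. Indefinite Lyapunov forms are used by Lewowicz (1980), and Lemma 3 is in the spirit of Benaïm (1999). Saddle avoidance follows Lee et al. (2016); see Kim and Suzuki (2024) for Wasserstein flows. The two-copy escape argument adapts Jin et al. (2017). Summing local sampling errors along a contracting semigroup follows Del Moral and Guionnet (2001).

## B BASIC PROPERTIES OF THE SOLUTION

### B.1 PROOF OF LEMMA 1

(a) Subtract the two forward passes. The difference is the sum of
$$\int_0^u(\mu-\mu')^s(h(Z(s),\cdot))\,ds$$
and a term bounded by $C\int_0^u|Z-Z'|$. Apply (3) and Grönwall's inequality, and repeat for the backward pass. The bound $C/L$ is the Euler error for (2).

If $\mu'\to\mu$ weakly on $[0,1]\times\mathbb R^d$, the displayed integral tends to zero for each $u$. It is uniformly Lipschitz in $u$, so the convergence is uniform. Hence $\mathcal Y_\infty$ is weakly continuous.

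(b) For a bounded drift, integration by parts at each depth gives
$$\frac d{dt}\nu(\rho^4)\le-c\,\nu(|\nabla\rho^2|^2)+C\nu(\rho^4).$$
The embedding $H^1(\nu)\subset L^2(\nu)$ is compact. So for any $\eta>0$,
$$\nu(\rho^4)\le\eta\,\nu(|\nabla\rho^2|^2)+C_\eta\nu(\rho^2)^2 .$$
Hölder's inequality gives $\nu(\rho^2)^2\le\nu(\rho^4)^{2/3}$. Therefore $\frac d{dt}\nu(\rho^4)\le C-\nu(\rho^4)$, which proves invariance for large $R$.

Let $O_t=e^{-t\lambda\nabla^*\nabla}$ be the Ornstein–Uhlenbeck semigroup, so that $\|O_t\nabla^*\|\le Ct^{-1/2}$. The mild form of (5) is
$$\rho_t=O_t\rho_0+\int_0^tO_{t-\tau}\nabla^*\big(\rho_\tau\,(v_\tau-\nabla H(\mathcal Y_L(\rho_\tau),\cdot))\big)\,d\tau .$$
Differentiating (1) and (2) shows that $\mathcal Y_L:\mathcal H\to L^\infty$ is smooth. Its first two derivatives are bounded on bounded sets, uniformly in $L$. Picard iteration and the invariance just proved give a unique global solution. Grönwall's inequality with the kernel $(t-\tau)^{-1/2}\in L^{4/3}$ gives the estimate in (b).

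(c) On $\mathcal P_R$ we have $\|D\mathcal Y_L-D\mathcal Y_\infty\|\le CL^{-1/2}$, because $\int_{I_l}\|w^s\|_{L^2(\nu)}ds\le L^{-1/2}\|w\|$. Apply the same Grönwall inequality to the mild equation and its derivative. $\square$

### B.2 PROOF OF LEMMA 3

The function $\mathcal L$ is bounded and uniformly continuous on $\mathcal P_R$. Along the flow at $L=\infty$,
$$\frac d{dt}\mathcal L(\mu_t)=-\lambda^2\int_0^1I(\mu^s_t\,\|\,\pi_{Y_t(s)})\,ds,$$
where $I$ is the relative Fisher information. We claim that for every $r>0$ there is $\beta(r)>0$ such that
$$\mathrm{dist}(\Theta_\infty\rho,\mathcal E)\ge r\ \Longrightarrow\ \mathcal L(\Theta_\infty\rho)\le\mathcal L(\rho)-\beta(r).$$

Take a sequence of unit-time trajectories whose decrease tends to zero. On each, choose a time at which the dissipation tends to zero. The measures $\pi_Y$ satisfy a uniform log-Sobolev inequality, by Holley–Stroock. By Pinsker's inequality, the chosen profiles approach their proximal Gibbs profiles in $L^1$, hence in $\mathcal H$ by the $L^4$ bound. Their fields converge along a subsequence, by Arzelà–Ascoli. So the chosen profiles converge to an equilibrium. By Lemma 1(b), so do the endpoints, which proves the claim.

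Put $\beta=\beta(r/2)$ and $\eta=\beta/(8|\mathcal E|)$. Let $\chi$ be continuous, with slope $0$ on the $\eta$-neighborhood of $\mathcal L(\mathcal E)$ and slope $1$ elsewhere. Choose $r'\le r$ such that $|\mathcal L-\mathcal L(\rho^*)|\le\eta/2$ within distance $r'$ of each $\rho^*\in\mathcal E$. Choose $\delta\le r'/2$ so that a displacement of size $\delta$ changes $\mathcal L$ by at most $\min\{\eta/2,\beta(r'/2)\}$. Consider one step of a $\delta$-orbit.

- If it lands within $r'$ of some $\rho^*$, then $\mathcal L(\rho_k)\ge\mathcal L(\rho^*)-\eta$. So $\chi\circ\mathcal L$ does not increase.
- If it lands at distance $\ge r'$ from $\mathcal E$, then $\mathcal L$ does not increase.
- If it lands at distance $\ge r$ from $\mathcal E$, then $\chi\circ\mathcal L$ drops by at least $\beta-\eta/2-2\eta|\mathcal E|\ge\beta/2$.

Since $\chi\circ\mathcal L$ is bounded, the last case occurs a bounded number of times. $\square$

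### B.3 PROOF OF PROPOSITION 2

By Lemma 3, every orbit approaches $\mathcal E$. This set is finite, and $\Theta_\infty$ is Lipschitz and fixes its points. So the orbit converges.

Next, the derivative $D\Theta_\infty^k(\rho)$ has dense range in $\mathcal H_0$. The linearized equation has the form $\partial_tw=-\lambda\nabla^*\nabla w-\nabla^*(R_tw)$ with bounded operators $R_t$. In reversed time, its adjoint satisfies
$$\|\partial_t\psi+\lambda\nabla^*\nabla\psi\|\le C\|\nabla\psi\| .$$
A solution of such an inequality that vanishes at one time vanishes at all earlier times (Bardos and Tartar, 1973). The adjoint is therefore injective.

Fix a saddle $\rho^*$ and an integer $k$. Let $\Omega$ be the closed set of $\omega$ whose orbit stays within distance $r_0$ of $\rho^*$ from step $k$ on. For $\omega,\omega'\in\Omega$,
$$Q(\Theta_\infty^k\rho^\omega-\Theta_\infty^k\rho^{\omega'})\ge0,$$
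since otherwise (7) would drive this bounded quantity to $-\infty$.

Given $\omega\in\Omega$, dense range provides a finitely supported rational sequence $u$ with
$$Q\Big(D\Theta^k_\infty(\rho^\omega)\sum_ju_je_j\Big)<0 .$$
Thus $\omega+\theta u\notin\Omega$ for all small $\theta\ne0$. For fixed $u$, the points of $\Omega$ that are isolated in direction $u$ form a Borel set. It meets each line parallel to $u$ in a countable set, so it is null by Fubini's theorem.

A countable union over $u$, $k$ and $\rho^*$ shows that $\rho^\omega$ is almost surely regular. Letting $\eta\to0$ gives density, and the traps give openness. $\square$

## C COMPUTATION OF ERROR TERMS

### C.1 CONTRACTION IN A GIVEN FIELD

Let $T_{\tau,t}$ be the transition operator of $dX=(b_t(X)-\lambda_1X)dt+\sqrt{2\lambda}\,dW$. Here $|b|\le B'$ and the spatial derivatives of $b$ are bounded. For $1\le j\le m$ and $\theta=t-\tau$, we claim
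$$|T_{\tau,t}\phi|_j\le Ce^{-\gamma\theta}|\phi|_j,\qquad|T_{\tau,t}\phi|_{j+1}\le C\theta^{-1/2}e^{-\gamma\theta}|\phi|_j .\tag{10}$$
For $\theta\le1$, this follows from the corresponding bounds for $O_\theta$, Grönwall's inequality, and the formula
$$T_{\tau,t}\phi=O_\theta\phi+\int_\tau^tO_{u-\tau}(b_u\cdot\nabla T_{u,t}\phi)\,du .$$

For long times we use reflection coupling (Eberle, 2016). The distance $u$ between two copies has drift at most $2B'-\lambda_1u$ and noise $2\sqrt{2\lambda}\,dW$. Define $g$ by $g(0)=0$ and $g'(u)=1+e^{B'(u_0-u)/\lambda}$, where $u_0=4B'/\lambda_1$. Then $u\le g(u)\le Cu$ and
$$4\lambda g''+(2B'-\lambda_1u)g'\le-\lambda_1u/2 .$$
This proves the first bound for $j=1$. Smoothing over one unit of time gives the others.

Now apply this in each layer with $b=-\nabla H(Y^N_t(s),\cdot)$, for a fixed realization of the field. For adjacent layers,
$$T_{\tau,t}\phi-T'_{\tau,t}\phi=\int_\tau^tT_{\tau,u}\big((b_u-b'_u)\cdot\nabla T'_{u,t}\phi\big)du,$$
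and $b-b'$ is $\mathcal O(1/L)$ in $C^m$. By (10), the $|\cdot|_m$ seminorm of this difference is at most $CL^{-1}e^{-\gamma\theta/2}|\phi|_m$. After decreasing $\gamma$, (3) yields the pathwise bound
$$\|\zeta T_{\tau,t}\|_*\le Ce^{-\gamma(t-\tau)}\|\zeta\|_* .\tag{11}$$

### C.2 PROOF OF PROPOSITION 3

Each $X^i_t$ stays within $B/\lambda_1$ of the Ornstein–Uhlenbeck process with the same start and noise. These processes are independent and uniformly sub-Gaussian. So all moments of $X^i_t$ are bounded, and $N^{-1}\sum_i|X_t^i|^2$ has bounded $L^p$ norm for $p\le N$.

**Step 1: deterministic test functions.** For $t\in[k,k+1]$, let $\xi_t=\mu^N_t-\mu^N_kT_{k,t}$. Itô's formula gives
$$\xi_t^s(\phi)=\mathcal M^s_t(\phi)-\int_k^t\xi^s_\tau\big(\nabla H(Y^N_\tau(s),\cdot)\cdot\nabla O_{t-\tau}\phi\big)d\tau,$$
$$\mathcal M_t^s(\phi)=\frac{\sqrt{2\lambda}}M\sum_{i\in\text{layer of }s}\int_k^t\nabla O_{t-\tau}\phi(X^i_\tau)\cdot dW^i_\tau .$$
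Fix $p\ge4$ and $a\in\{0,m\}$, and suppose $|\phi|+|\nabla\phi|\le\langle x\rangle^a$. Put
$$\sigma=\sqrt{p/N}\,\sup_\tau\Big(\mathbb E\,\frac1N\sum_i\langle X^i_\tau\rangle^{ap}\Big)^{1/p}.$$
Split the layers into blocks $I$ of $2^j$ layers, of length $\ell=2^j/L$. The Burkholder–Davis–Gundy and Jensen inequalities give
$$\sum_I\mathbb E\Big|\int_I\mathcal M^s_t(\phi)\,ds\Big|^p\le(C\sigma)^p\ell^{p/2-1}.$$
An initial segment of layers uses at most one block of each size. Summing over $j$ gives $\|[\mathcal M_t,\phi]\|_{L^p}\le C\sigma$.

After a cutoff in $Y$, write $\nabla H(Y,x)=\int e^{i\alpha\cdot Y}b_\alpha(x)\,d\alpha$, where $\int\langle\alpha\rangle\|b_\alpha\|_{C^1}d\alpha<\infty$. The random factor $e^{i\alpha\cdot Y^N_\tau(s)}$ has variation at most $C\langle\alpha\rangle$ in $s$. Summation by parts gives
$$[\xi_t,\phi]\le[\mathcal M_t,\phi]+C\int_k^t\!\!\int\langle\alpha\rangle\,[\xi_\tau,b_\alpha\cdot\nabla O_{t-\tau}\phi]\,d\alpha\,d\tau .$$
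The new test functions are deterministic. They obey the bound imposed on $\phi$, up to the factor $C\|b_\alpha\|_{C^1}(t-\tau)^{-1/2}$. Take $L^p$ norms and then the supremum over $\phi$. Grönwall's inequality yields $\|[\xi_t,\phi]\|_{L^p}\le C\sigma$.

**Step 2: the supremum over test functions.** If $|\phi|_m\le1$, then $(\phi-\phi(0))\langle x\rangle^{-m}$ has $m$ uniformly integrable derivatives. Its Fourier transform is therefore at most $C\langle\vartheta\rangle^{-m}$. Since $\xi^s_t$ has zero mass,
$$\|\xi_t\|_*\le C\int\langle\vartheta\rangle^{-m}\,[\xi_t,\langle x\rangle^me^{i\vartheta\cdot x}]\,d\vartheta .$$
As $\langle\vartheta\rangle^{1-m}$ is integrable, Step 1 with $a=m$ and $p=4$ gives $\mathbb E\|\xi_t\|_*^4\le C/N^2$.

For $4\le p\le N$, insert a smooth cutoff at radius $K$. The inner part is bounded by Step 1 with $a=0$. The outer part is at most $1/K$ times the second moments of $\mu^N_t$ and $\mu_k^NT_{k,t}$. So the $L^p$ norm of $\|\xi_t\|_*$ is at most $C_K\sqrt{p/N}+C/K$. This is as small as we wish for large $K$ and $p=cN$ with small $c$.

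Both bounds also hold for $\zeta_0$, with independent centered summands in place of stochastic integrals.

**Step 3: summation.** The error $\zeta_t$ is the sum of $\zeta_0$ and the local errors of the successive unit intervals, each transported to time $t$ by $T$. By (11), their bounds sum geometrically. $\square$

We record a conditional form. Let $\Lambda_k=N^{-1}\sum_i\langle X_k^i\rangle^{4m}$. Since $\mathbb E[\Lambda_t\mid\mathcal F_k]\le C\Lambda_k$, the same proof gives, for $t\ge k$,
$$\mathbb E\big[\|\zeta_t\|_*^4\mid\mathcal F_k\big]^{1/4}\le Ce^{-\gamma(t-k)}\|\zeta_k\|_*+C\Lambda_k^{1/4}N^{-1/2}.\tag{12}$$
This remains true, uniformly in small $\theta$, if a drift $\theta v$ is added to both (4) and the equation for $\bar\rho$. Here $v_t(s,x)$ is a fixed smooth compactly supported field times a bounded step function of time, evaluated at the left endpoint of each layer. To see this, treat $s$ as an extra coordinate of $Y$.

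### C.3 PROOF OF THEOREM 1(b,c)

The invariant law of (4) is $\Pi=\Xi_N^{-1}e^{-NG(Z_L)/\lambda}\nu^{\otimes N}$. We use the sample-path form of Sanov's theorem (Dembo and Zajic, 1995): under $\nu^{\otimes N}$, the profile $s\mapsto\delta_{x_{\lceil Ns\rceil}}$ satisfies a large deviation principle in the weak topology, with speed $N$ and good rate function $\int\mathrm{KL}(\mu^s,\nu)\,ds$.

The depth-$L$ field of this profile is $Y^N$. By Lemma 1(a), it is within $C/L$ of the weakly continuous field $\mathcal Y_\infty$. Let $Y^\circ$ be the field of the unique global minimizer, and let $A=\{\|Y^N-Y^\circ\|_\infty>\delta\}$. Varadhan's lemma gives $a=a(\delta)>0$ such that, uniformly in $M$,
$$\Pi(A)\le e^{-2aN}\ \text{ for large }L,\qquad\frac\lambda N\log\Xi_N\to-\min\mathcal L\ \text{ as }L\to\infty.\tag{13}$$

**Part (c).** By bounded perturbation, (4) has spectral gap at least $e^{-CN}$. The initial $\chi^2$-divergence from $\Pi$ is at most $e^{CN}$. So for $t\ge e^{C'N}$, the law of $\boldsymbol X_t$ is within $\frac14$ of $\Pi$ in total variation.

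By (13), with probability at least $\frac12$ the training outputs are then within $\delta+C/L$ of those of the global minimizer. The outputs of $\mu_t$ are close to those of $\rho^*$, which are different by Proposition 1. Taking $\delta$ small proves (c).

**Part (b).** We first show that, for each $\delta$, there is $T$ such that
$$\sup_{t\ge T}\mathbb P(\boldsymbol X_t\in A)\le C/N .\tag{14}$$
Let $\Gamma=\bigotimes_i\mu_T^{s_i}$. Then
$$\log\frac{d\Gamma}{d\Pi}=\sum_i\log\rho_T(s_i,x_i)+\frac N\lambda G(Z_L)+\log\Xi_N .$$
Fix $\eta>0$. Outside an event of $\Gamma$-probability $e^{-cN}$, the following two bounds hold.

- The sum is at most $N(\int\mathrm{KL}(\mu_T^s,\nu)\,ds+\eta)$. This is Chernoff's bound, using $\nu(\rho^{1+\theta})\le1+\theta\,\nu(\rho\log\rho)+C\theta^2$.
- The loss is within $\eta$ of the loss of $\mu_T$. This is Proposition 3 at time zero, with initial density $\rho_T$.

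Choose $\eta$ small, then $T$ large, then $L_0$ large. Then $\mathcal L(\rho_T)$ is close to $\min\mathcal L$, and (13) gives $d\Gamma/d\Pi\le e^{aN}$ outside that event. By invariance of $\Pi$, the process (4) started from $\Gamma$ lies in $A$, at any given time, with probability at most $e^{-cN}+e^{-aN}$.

Girsanov's theorem and the field bound in part (a) give
$$\mathrm{KL}(\mathrm{Law}(\boldsymbol X_T),\Gamma)\le CN\int_0^T\mathbb E\|Y^N_t-\mathcal Y_L(\mu_t)\|_\infty^2dt\le C_T .$$
Running (4) from both laws does not increase this divergence. The inequality $p(A)\le(\mathrm{KL}(p,q)+\log2)/\log(1/q(A))$ now proves (14).

Next let $V_t=\iint(\bar\rho_t-\rho^*)^2/\rho^*\,d\nu\,ds$. Integration by parts, Young's inequality and the Poincaré inequality for $\pi_{Y^\circ(s)}$ give
$$V_t'\le-cV_t+C\|Y^N_t-Y^\circ\|_\infty^2 .$$
Therefore, with constants independent of $\delta$,
$$V_t\le Ce^{-c(t-T)}+C\delta^2+C\int_T^te^{-c(t-\tau)}\mathbf 1\{\boldsymbol X_\tau\in A\}\,d\tau .$$
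Fix $\delta$ small. By (14) and Markov's inequality, $\mathbb P(\bar\rho_k\notin\mathcal B)\le C/N$ for all $k$ beyond a fixed $k_1\ge k_0$. Since $Q$ is bounded on differences of elements of $\mathcal P_R$, (7) and (8) give
$$\mathbb E\,Q(\bar\rho_{k+1}-\rho_{k+1})\le(1-\kappa)\,\mathbb E\,Q(\bar\rho_k-\rho_k)+C/N\qquad(k\ge k_1).$$
Lemma 1(b) handles $k\le k_1$ and fractional times. Thus $\sup_t\mathbb E\|\bar\rho_t-\rho_t\|^2\le C/N$, and we conclude as in part (a). $\square$

### C.4 PROOF OF THEOREM 2

**Step 1: a drift that destabilizes a saddle.** Fix a saddle $\rho^*$. The functions $\nabla^*(\rho^*u)$, with $u$ a smooth compactly supported field, are dense in $\mathcal H_0$. Indeed, a function orthogonal to all of them is constant in $x$. Choose $u$ with $Q(\nabla^*(\rho^*u))<0$.

Let $v_\tau=\eta^{-1}\mathbf 1\{1-\eta\le\tau\le1\}\,u$. For small $\eta$, the response
$$w=\partial_\theta\Theta^1_\infty(\rho^*,\theta v)\big|_{\theta=0}=\int_0^1S_{1-\tau}\nabla^*(\rho^*v_\tau)\,d\tau$$
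satisfies $Q(w)<0$. From now on, evaluate $v$ layer by layer. By Lemma 1(c) there is $r\le r_0/2$ such that
$$Q\big(\Theta_L^1(\rho,\theta v)-\Theta_L\rho+e\big)\le-c\theta^2+C\|e\|^2\tag{15}$$
whenever $\|\rho-\rho^*\|\le r$, $\theta$ is small and $L$ is large. Take one $r$ for all saddles. Decrease it so that the $r$-ball of each stable equilibrium lies in its trap, and so that an $r$-orbit cannot jump between the $r$-balls of different equilibria.

**Step 2: one escape attempt.** Fix $\Lambda$. We claim there are $p_0>0$ and $J=\mathcal O(\log N)$ such that, on $\{\Lambda_k\le\Lambda\}$,
$$\mathbb P\big(\|\bar\rho_j-\rho^*\|\le r\text{ for all }k\le j\le k+2J\ \big|\ \mathcal F_k\big)\le1-p_0 .\tag{16}$$
On this event $\|\zeta_k\|_*$ is bounded. By (12), for a suitable constant $A_1$, with conditional probability at least $\frac12$ we have
$$\|\zeta_{k+J}\|_*\le A_1N^{-1/2},\qquad\Lambda_{k+J}\le A_1 .$$
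Condition on such a state, suppose $\|\bar\rho_{k+J}-\rho^*\|\le r$, and reset the clock to zero.

Run two independent continuations from this state. The first follows (4) and defines $\bar\rho$. The second has the additional drift $\theta v$ during $[0,1]$, with $\theta=A_2N^{-1/2}$. Let $\tilde\rho$ be its auxiliary density, with that drift included. By (12), their errors satisfy $\mathbb E(\varepsilon_j^2+\tilde\varepsilon_j^2)\le C/N$ for large $N$, with $C$ independent of $A_2$.

While both sequences stay within $r_0$ of $\rho^*$, (15) and (7) imply
$$-Q(\tilde\rho_j-\bar\rho_j)\ge(1+\kappa)^{j-1}\Big(c\theta^2-C\sum_{i\ge0}(1+\kappa)^{-i}(\varepsilon_i^2+\tilde\varepsilon_i^2)\Big).$$
For large $A_2$, the bracket exceeds $1/N$ with probability at least $\frac34$. The left side is bounded. So if $J$ is a large multiple of $\log N$, one of the two continuations leaves the $r_0$-ball within $J$ steps with probability at least $\frac38$.

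If it is the first, the claim follows. Suppose it is the second. Along that run, compare $\tilde\rho$ with the auxiliary density that is driven by the same field but omits $\theta v$. Their $L^1$ distance is $\mathcal O(\theta)$ at time $1$ and does not increase afterwards. By the $L^4$ bound, their distance in $\mathcal H$ is $\mathcal O(\theta^{1/3})<r_0/2$.

So under the modified law, the original auxiliary density leaves the $r$-ball with probability at least $\frac38$. The Girsanov density of the modified law has second moment at most $e^{CN\theta^2}=e^{CA_2^2}$. By Cauchy–Schwarz, the same event has probability at least $(\frac38)^2e^{-CA_2^2}$ under (4). This proves (16).

**Step 3: reaching a trap.** Take $\delta\le r$ and $K$ from Lemma 3, with $\delta$ small enough for the traps. For large $L$, a $(\delta/2)$-orbit of $\Theta_L$ is a $\delta$-orbit of $\Theta_\infty$. For large $\Lambda$, comparison with the independent Ornstein–Uhlenbeck processes and a fourth-moment bound give $\mathbb P(\Lambda_k>\Lambda)\le C/N^2$.

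Consider the last $2W$ integer times before $t$, where $W=\lceil C_1\log^2N\rceil$. With probability $1-\mathcal O(1/N)$, the following hold throughout this window.

- We have $\varepsilon_k\le\delta/2$ and $\Lambda_k\le\Lambda$, by (8) and a union bound.
- No stay within distance $r$ of a saddle lasts $C_2J\log N$ steps. This follows for large $C_2$ by iterating (16) and taking a union bound over starting times and saddles.

By Lemma 3, at most $K$ terms in the window are at distance $\ge r$ from $\mathcal E$. The other terms form at most $K+1$ stays, each near a single equilibrium. For large $C_1$, the sequence must therefore enter the trap of some stable $\rho^*$ during the first $W$ steps. It remains there for the rest of the window, and contraction gives
$$\|\bar\rho_t-\rho_L^*\|\le Ce^{-cW}+C\sum_{k\le t}e^{-c(t-k)}\varepsilon_k .$$
Now (8), Proposition 3, Lemma 1(a) and the boundedness of the outputs prove the theorem. $\square$
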